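# A Short Optimality Proof for Generated Branching Rules for the Maximum Independent Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A branching algorithm splits a problem according to a rule, and the quality of the rule is measured by its branching complexity. Gao, Wang, Zhang and Liu showed that, for the maximum independent set problem, a rule of least complexity on a given subgraph can be found by solving a sequence of weighted set covering problems. We give a shorter proof of this theorem. It rests on one identity: the complexity of a minimum-weight cover lies on the same side of the trial value as the optimum. Uniqueness of the fixed point, exact termination and approximation with logarithmically many covering problems all follow at once. The proof is self-contained and holds for every measure that does not increase under vertex deletion.

**Key words.** Branching rule, maximum independent set, set covering, parametric optimization

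## 1. Introduction

Branching is one of the main tools for solving NP-hard problems exactly [5]. An instance is replaced by several smaller ones, which are solved recursively. The resulting running time has the form $O(\gamma^n)$, with $\gamma$ determined by the rules used. For the maximum independent set (MIS) problem, rules designed by hand led from the algorithm of Tarjan and Trojanowski [12] to the $O(1.1996^n)$ bound of Xiao and Nagamochi [13]. Computer-generated rules go back at least to Gramm et al. [8]. More recently, Clinch et al. [2] used linear and integer covering programs to generate rules for vertex cover.

Gao, Wang, Zhang and Liu [7] gave an algorithm that constructs the best rule for a given subgraph. It tabulates the local configurations that must be explored, forms a list of candidate clauses, and repeatedly solves a weighted minimum set covering (WMSC) problem. Each solution turns a trial complexity $\gamma$ into a new value $f(\gamma)$. Their main result is that this iteration reaches the least complexity $\gamma_*$ of any valid rule, and that $O(\log\epsilon^{-1})$ covering problems suffice for precision $\epsilon$.

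Their proof, the only one we know of, is elementary but leaves room for improvement in two respects. First, it consists of three separate arguments. One locates the jump of an indicator function [7, Theorem 3.7], one identifies the fixed point of $f$ and excludes others, and one passes to the limit of the iterates and then shows that the limit is attained [7, Appendix B]. Second, the restriction to candidate clauses is justified only informally, and the starting bound $\gamma_*\le2$ is assumed.

In this paper, the three arguments are replaced by the identity

$$\operatorname{sgn}\bigl(f(\gamma)-\gamma\bigr)=\operatorname{sgn}(\gamma_*-\gamma).$$

It holds because taking signs commutes with taking minima, and its proof is a single chain of equalities. No indicator function, limit of iterates or separate existence and uniqueness argument is needed. We also supply the two missing steps, so the conclusion concerns all valid rules.

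The algorithm and the theorem are due to [7]. Deciding on which side of the optimum a parameter lies from the sign of an auxiliary minimum is a classical idea in fractional programming, found in Dinkelbach [4] and Megiddo [11]; see [3] for a recent account. The link between the weight of a rule and its complexity is standard [5, 9], and the intersection step in Lemma 3.4 is the closure operation of formal concept analysis [6]. Our contribution is to reduce the whole theorem to one such sign test. No result from these works is assumed.

Section 2 fixes the notation. Section 3 describes the algorithm and proves the theorem, and Section 4 concludes. Appendix A, which the optimality proof does not use, verifies that valid rules compute the MIS size correctly.

## 2. Preliminaries

This section recalls the setting of [7], writing clauses as sets of literals.

### 2.1. The MIS problem

Let $G$ be a finite simple graph. A vertex set is *independent* if it spans no edge, and $\alpha(G)$ is the largest size of such a set. For $X\subseteq V(G)$, we write $N[X]$ for $X$ together with its neighbors, and $G\setminus X$ for the graph obtained by deleting $X$. Throughout, $R$ is a nonempty induced subgraph of $G$. Its *boundary* $\partial R$ consists of its vertices that have a neighbor outside $R$.

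A *measure* is a real function $\rho$ on the induced subgraphs of $G$ that does not increase when vertices are deleted. The two measures used in [7] are the number of vertices and $\sum_v\max\{0,d(v)-2\}$, where $d(v)$ is the degree of $v$.

### 2.2. Branching Rules

A *clause* $c$ is a set of literals $v$ or $\neg v$ on distinct vertices of $R$, read as a conjunction. Let $V(c)$ be the set of vertices it mentions and $T(c)$ the set of those that occur positively. A *configuration* is a clause $s$ with $V(s)=V(R)$, and $s$ *satisfies* $c$ if $c\subseteq s$.

The branch of $c$ and its *reduction* are

$$G_c=G\setminus\bigl(V(c)\cup N[T(c)]\bigr),\qquad \Delta\rho(c)=\rho(G)-\rho(G_c).$$

Adding literals can only enlarge the deleted set, so

$$c\subseteq c'\ \Longrightarrow\ \Delta\rho(c)\le\Delta\rho(c').\tag{2.1}$$

**Definition 2.1 (Branching rule and complexity).** A *rule* $\mathcal D$ is a nonempty set of clauses with positive reductions, read as a disjunction. Its *weight* at $\gamma\ge1$ is

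$$W_{\mathcal D}(\gamma)=\sum_{c\in\mathcal D}\gamma^{-\Delta\rho(c)}.$$

Its *complexity* $\gamma(\mathcal D)$ is the solution of $W_{\mathcal D}(\gamma)=1$ in $[1,\infty)$.

The weight is continuous and decreases strictly from $|\mathcal D|\ge1$ towards $0$. Hence the solution exists, is unique, and satisfies

$$\operatorname{sgn}\bigl(W_{\mathcal D}(\gamma)-1\bigr)=\operatorname{sgn}\bigl(\gamma(\mathcal D)-\gamma\bigr)\qquad(\gamma\ge1),\tag{2.2}$$

where $\operatorname{sgn}$ takes the values $-1,0,1$.

Requiring positive reductions excludes only formulas that have no defined complexity. If some clause has reduction zero, then $W_{\mathcal D}(\gamma)=1$ holds for every $\gamma$ when that clause stands alone, and for no $\gamma$ otherwise.

## 3. Optimality of the Generated Rule

We first specify which rules are allowed. We then state the algorithm and prove that its output is the best of them.

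### 3.1. Boundary-grouped MISs and Valid Rules

For $B\subseteq\partial R$, let $\alpha(R)_B$ be the largest size of an independent set of $R$ that meets $\partial R$ exactly in $B$, or $-\infty$ if there is none. These numbers form the *$\alpha$-tensor* of $R$.

**Definition 3.1 (Boundary-grouped MISs).** A set $B\subseteq\partial R$ is *relevant* if $\alpha(R)_B$ is finite and exceeds $\alpha(R)_{B'}$ for all $B'\subsetneq B$. Its *group* $S_B$ consists of the configurations $s$ for which $T(s)$ is an independent set attaining $\alpha(R)_B$, with $T(s)\cap\partial R=B$. The *table* $\mathcal S_R$ is the family of these groups.

**Definition 3.2 (Valid rule).** A rule is *valid* if every group contains a configuration satisfying one of its clauses.

The rest of this section uses only that the table is a nonempty family of nonempty sets of configurations. It therefore also covers the further pruned tables of [7, Appendix A.2].

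There are finitely many rules. Whenever a valid one exists, we put

$$\gamma_*=\min\{\gamma(\mathcal D):\mathcal D\text{ is valid}\}.$$

Suppose that deleting some $v\in V(R)$ lowers the measure by at least $1$. Then $v\lor\neg v$ is a valid rule of weight at most $1$ at $\gamma=2$, so $\gamma_*\le2$. Such a vertex always exists for the first measure of Section 2.1. For the second, it exists whenever $N[V(R)]$ contains a vertex of degree at least $3$.

### 3.2. The Set Covering Iteration

The procedure `candidate_clauses` [7, Algorithm 3.1] starts from the configurations in the table and repeatedly intersects a clause with one more configuration. It thus lists the nonempty intersections of one or more tabulated configurations. Let $\mathcal C$ consist of those with positive reduction.

**Definition 3.3 (WMSC problem at $\gamma$).** A clause *covers* a group if some member of the group satisfies it. The WMSC problem asks for a subset of $\mathcal C$ that covers all groups and has least total weight, where $c$ has weight $\gamma^{-\Delta\rho(c)}$.

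The feasible solutions are exactly the valid rules contained in $\mathcal C$. Let $\mathcal D_\gamma$ be the solution returned by an exact solver, with ties broken arbitrarily, and set

$$f(\gamma)=\gamma(\mathcal D_\gamma).$$

As in [7], the solver is treated as an oracle, root finding is exact, and cost is counted in solver calls. The following is [7, Algorithm 3.2], in which the starting value is $u=2$.

> **Algorithm 3.1.** The set covering iteration
>
> **Input:** the table $\mathcal S_R$, the candidates $\mathcal C$ and a number $u\ge\gamma_*$
>
> **Output:** a valid rule of least complexity
>
> 1. Set $\gamma\leftarrow u$.
> 2. Solve the WMSC problem at $\gamma$ to obtain $\mathcal D_\gamma$.
> 3. If $f(\gamma)<\gamma$, set $\gamma\leftarrow f(\gamma)$ and go to step 2. Otherwise return $\mathcal D_\gamma$.

### 3.3. Proof of Optimality

Assume that a valid rule exists. Although the solver sees only $\mathcal C$, its answer competes with every valid rule.

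**Lemma 3.4.** *For every $\gamma\ge1$, the WMSC problem is feasible, and $\mathcal D_\gamma$ has the least weight at $\gamma$ among all valid rules.*

*Proof.* Take any valid rule, and choose from each group a *witness* that satisfies one of its clauses. Discard the clauses satisfied by no witness. Replace each remaining clause $c$ by the intersection $\bar c$ of the witnesses that contain it.

A witness satisfying $c$ still satisfies $\bar c$, so every group remains covered. Since $c\subseteq\bar c$, (2.1) gives $\Delta\rho(\bar c)\ge\Delta\rho(c)>0$. Thus $\bar c\in\mathcal C$, and we have a feasible solution no heavier than the original rule. ∎

**Lemma 3.5 (Sign identity).** *For every $\gamma\ge1$,*

$$\operatorname{sgn}\bigl(f(\gamma)-\gamma\bigr)=\operatorname{sgn}(\gamma_*-\gamma).\tag{3.1}$$

*Proof.* The function $\operatorname{sgn}$ is nondecreasing, so it commutes with finite minima. With $\mathcal D$ ranging over all valid rules,

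$$\operatorname{sgn}\bigl(f(\gamma)-\gamma\bigr)=\min_{\mathcal D}\operatorname{sgn}\bigl(W_{\mathcal D}(\gamma)-1\bigr)=\min_{\mathcal D}\operatorname{sgn}\bigl(\gamma(\mathcal D)-\gamma\bigr)=\operatorname{sgn}(\gamma_*-\gamma).$$

The first equality is (2.2) for $\mathcal D_\gamma$ combined with Lemma 3.4. The second is (2.2), and the third is the definition of $\gamma_*$. ∎

**Theorem 3.6 (Optimal branching [7]).** *Let $\gamma_*$ be the least complexity of a valid rule on $R$, and let $u\ge\gamma_*$.*

1. *The only fixed point of $f$ in $[1,\infty)$ is $\gamma_*$.*
2. *Algorithm 3.1 returns a valid rule of complexity exactly $\gamma_*$. It updates $\gamma$ at most as many times as there are feasible covers.*
3. *For $0<\epsilon<1$, at most $\lceil\log_2(u/\epsilon)\rceil+1$ solver calls yield a valid rule of complexity at most $\gamma_*+\epsilon$. For $u=2$, this is $O(\log\epsilon^{-1})$ calls with an absolute constant.*

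*Proof.* (1) This is the zero case of (3.1).

(2) Each value of $f$ is the complexity of a cover, so $\gamma\ge\gamma_*$ throughout. Each update lowers $\gamma$, so no cover causes two updates, and the algorithm stops. By (3.1), it stops only at $\gamma=\gamma_*$, where the returned rule has complexity $f(\gamma_*)=\gamma_*$.

(3) By (3.1), one solver call compares any trial value with $\gamma_*$. Bisecting $[1,u]$ therefore gives a number $h\in[\gamma_*,\gamma_*+\epsilon]$ in at most $\lceil\log_2(u/\epsilon)\rceil$ calls. One more call gives $\mathcal D_h$, and $f(h)\le h$ by (3.1). ∎

**Remark 3.7.** The value $u=2$ is admissible in the cases described in Section 3.1. In any other case one may take $u=f(2)$.

**Remark 3.8.** In [7], candidates of reduction zero are not removed. They have weight $1$, so they cannot be selected when $\gamma>\gamma_*$, where the minimum weight is below $1$. At $\gamma=\gamma_*$, such a clause can be selected only on its own, and then the root-finding step is undefined. Removing these candidates therefore excludes no well-defined run.

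> **Example: The sign identity on five vertices.**
> Consider the subgraph in [7, Figure 1], with edges $v_1v_4$, $v_1v_5$, $v_2v_5$, $v_3v_4$, $v_4v_5$ and boundary $\{v_1,v_2,v_3\}$. Written as bit strings, its groups are
>
> $$S_1=\{00001,00010\},\quad S_2=\{00101\},\quad S_3=\{01010\},\quad S_4=\{11100\}.$$
>
> Let $\rho$ count the remaining vertices of $R$. The best reduction of a clause covering one group is $5$. It is $4$ for the pairs $\{S_1,S_2\}$ and $\{S_1,S_3\}$, and $2$ for $\{S_2,S_4\}$ and $\{S_3,S_4\}$. It is at most $1$ for the other pairs and for triples, and no candidate covers all four groups. Hence only four vectors of reductions need to be compared. Their weights are listed below, with the minima in bold.
>
> | $\gamma$ | $(5,5,5,5)$ | $(4,5,5)$ | $(2,4)$ | $(1,5)$ | $f(\gamma)$ |
> |---|---|---|---|---|---|
> | $2$ | **0.125** | **0.125** | 0.313 | 0.531 | $1.3195$ or $1.2672$ |
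> | $4^{1/5}\approx1.3195$ | 1 | **0.830** | 0.904 | 1.008 | $1.2672$ |
> | $\gamma_*\approx1.2672$ | 1.224 | **1** | 1.011 | 1.095 | $1.2672$ |
> | $1.1$ | 2.484 | 1.925 | **1.509** | 1.530 | $1.2720$ |
>
> In the first and last rows, a lightest rule need not be optimal. Its complexity still lies on the same side of $\gamma$ as $\gamma_*$.

## 4. Conclusion

We have derived the optimal branching theorem of Gao, Wang, Zhang and Liu, in both its exact and approximate forms, from a single sign identity. The only property of the MIS problem used in the optimality proof is (2.1). The same proof thus applies to any problem described by a table of Boolean assignments, provided that fixing more variables never decreases the reduction.

The theorem concerns the choice of one rule from a given table. The cost of building the table [7, Theorem 3.4] and the experimentally fitted running times in [7] are separate matters, which we have not addressed.

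## References

[1] A. I. Barros and J. B. G. Frenk, *Generalized fractional programming and cutting plane algorithms*, J. Optim. Theory Appl., 87 (1995), pp. 103–120. (Further reading on Dinkelbach-type iterations.)

[2] K. Clinch, S. Gaspers, T. Z. He, S. Mackenzie, and T. Zhang, *A faster randomized algorithm for vertex cover: An automated approach*, arXiv:2510.09027, 2025.

[3] D. Dadush, Z. K. Koh, B. Natura, and L. A. Végh, *An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems*, Math. Oper. Res., 48 (2023), pp. 1934–1958.

[4] W. Dinkelbach, *On nonlinear fractional programming*, Management Sci., 13 (1967), pp. 492–498.

[5] F. V. Fomin and D. Kratsch, *Exact Exponential Algorithms*, Springer, 2010.

[6] B. Ganter and R. Wille, *Formal Concept Analysis: Mathematical Foundations*, Springer, 1999.

[7] X.-Z. Gao, Y.-J. Wang, P. Zhang, and J.-G. Liu, *Automated discovery of branching rules with optimal complexity for the maximum independent set problem*, arXiv:2412.07685, 2024.

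[8] J. Gramm, J. Guo, F. Hüffner, and R. Niedermeier, *Automated generation of search tree algorithms for hard graph modification problems*, Algorithmica, 39 (2004), pp. 321–347.

[9] O. Kullmann, *New methods for 3-SAT decision and worst-case analysis*, Theoret. Comput. Sci., 223 (1999), pp. 1–72.

[10] J. Liu, X. Pan, X. Wu, and C. Yao, *Encoding maximum independent set on triangular Rydberg atom arrays with uniform detuning*, arXiv:2611.39881, 2026.

[11] N. Megiddo, *Combinatorial optimization with rational objective functions*, Math. Oper. Res., 4 (1979), pp. 414–424.

[12] R. E. Tarjan and A. E. Trojanowski, *Finding a maximum independent set*, SIAM J. Comput., 6 (1977), pp. 537–546.

[13] M. Xiao and H. Nagamochi, *Exact algorithms for maximum independent set*, Inform. and Comput., 255 (2017), pp. 126–146.

## Appendix A. Correctness of Valid Rules

For completeness, we check that branching on the generated rule preserves the MIS size. The argument is the usual exchange behind the reduced $\alpha$-tensor; see [7, Appendix A.1] and [10].

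**Proposition A.1.** *Let $\mathcal D\subseteq\mathcal C$ be valid for the table of Definition 3.1. Then*

$$\alpha(G)=\max_{c\in\mathcal D}\bigl(|T(c)|+\alpha(G_c)\bigr).$$

*Proof.* Each candidate $c$ is contained in a tabulated configuration, so $T(c)$ is independent. Adding $T(c)$ to an independent set of $G_c$ gives an independent set of $G$. This proves "$\ge$".

For the converse, choose a maximum independent set $I$ of $G$ for which $B=I\cap\partial R$ is as small as possible. If $J$ is independent in $R$ and $J\cap\partial R\subseteq B$, then $(I\setminus V(R))\cup J$ is independent in $G$. By the choice of $I$, we have $|J|\le|I\cap V(R)|$, with strict inequality when $J\cap\partial R\ne B$. Hence $B$ is relevant and $\alpha(R)_B=|I\cap V(R)|$.

Validity now gives $s\in S_B$ and $c\in\mathcal D$ with $c\subseteq s$. The set $(I\setminus V(R))\cup T(s)$ is again a maximum independent set of $G$. It contains $T(c)$, and all its other vertices lie in $G_c$. Therefore $\alpha(G)\le|T(c)|+\alpha(G_c)$. ∎
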